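# Structural balance and the loss of camps in planar trust–mistrust networks with mutual influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the root of a trust–mistrust network is structurally balanced, DeGroot-type averaging polarizes the root and leaves every other opinion between the two polarized values. We ask whether the other agents still side with their own camps when a few ties violate the balance. The followers occupy a square grid, influence one another in both directions, and give part of their attention to a neutral agent. Each tie between followers has the wrong sign independently with probability $\varepsilon$. The strengths are random, independent in the two directions of a tie, and have a smooth density that may be arbitrarily narrow. For every $\varepsilon\in(0,1/2]$, we prove that a distant follower sides with its own camp with probability tending to $1/2$ in two settings. If the root addresses a whole row of the grid, this holds for almost every division of attention among the four neighbors. If it addresses one follower, this holds for every positive division, in at least one direction. The result is a version, for sums over all walks, of the absence of sign order that physicists have predicted for directed paths in the plane.

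## I. Introduction

Structural balance theory describes a divided society as two camps, with trust inside each camp and mistrust between them [2]. Real networks satisfy this description only approximately. It therefore matters which of its predictions survive a small proportion of inconsistent ties.

Altafini [3] showed that signed averaging polarizes a strongly connected balanced network and neutralizes an unbalanced one. Time-varying graphs were treated in [4]–[6]. Xia, Cao and Johansson [1] found that opinions survive in an unbalanced network, provided that its root is balanced. The root then polarizes, and the other opinions settle between the two polarized values. This makes approximate balance meaningful in the steady state. It also raises a question that [1] leaves open: on which side of zero does a follower end up?

A follower's limiting opinion is a signed sum over the walks that join it to the root. Nguyen, Spivak and Shklovskii [7] studied such sums over *directed* paths and suggested that their sign stays predictable when negative weights are rare. The planar case was long debated; see [8] and the account in [10]. Scaling arguments and simulations [9], [10] indicate that any density of negative weights makes the sign random. Rigorous results on trees are in [11]. A directed path crosses each layer once, whereas mutual influence produces walks that return and form loops. We know of no earlier proof that the sign becomes random in that setting.

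In this paper we give such a proof on the square grid. We assume that each follower gives some attention to a neutral agent, and that the strengths are independent and smoothly distributed. For any positive density of inconsistent ties, the side of a distant follower is then asymptotically a fair coin. When the root addresses a row, we prove this for almost every division of attention. When it addresses one follower, we prove it for every positive division, in a direction that may depend on the parameters.

The proof shows that the root's influence crosses a typical row inside one short segment. Reversing the signs on that segment reverses the follower's opinion. Doing so at a randomly chosen row, with suitable weights, barely changes the law of the network. We borrow averaging over one weight from localization theory [12], the use of curvature to straighten optimal paths from [13], a Mermin–Wagner perturbation in a thin tube from [14], and the imaginary gauge field from [15].

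Section II gives two examples, and Section III defines the model. Section IV turns influence into an approximate distance, and Section V localizes it. Section VI states and proves the main theorem. Section VII concludes, and three technical proofs are in the appendices.

## II. Motivating example

Let each tie have the wrong sign independently with probability $\varepsilon$, and put $\vartheta=1-2\varepsilon$.

Suppose first that the followers form a chain. The follower at distance $L$ sides with its camp exactly when an even number of ties are wrong. This has probability $(1+\vartheta^L)/2$, which tends to $1/2$.

Suppose next that each follower listens equally to four others, and that the ties leading to a given follower form a tree of depth $L$ whose leaves are polarized. Divide that follower's opinion by its mean. The second moment of the result obeys
$$m_0=1,\qquad m_{L+1}=\frac{m_L}{4\vartheta^2}+\frac34 .$$
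If $4\vartheta^2>1$, Chebyshev's inequality bounds the probability of the wrong side by $(1-\vartheta^2)/(4\vartheta^2-1)$. For $\varepsilon=0.01$ this is below $0.014$ at every depth.

On the square grid each follower also has four neighbors, and exponentially many walks lead to the root. For small $\varepsilon$ the wrong ties form small isolated clusters. One might therefore expect the behavior of the tree. We shall find that of the chain.

## III. Problem formulation

Agent $i$ has an opinion $x_i$, a self-weight $a_{ii}>0$, and signed weights $a_{ij}$. Opinions evolve in discrete or continuous time according to
$$x_i^{+}=\frac{a_{ii}x_i+\sum_{j\ne i}a_{ij}x_j}{a_{ii}+\sum_{j\ne i}|a_{ij}|}
\qquad\text{or}\qquad
\dot x_i=\sum_{j\ne i}\big(a_{ij}x_j-|a_{ij}|x_i\big).\tag{1}$$
We use the following result [1, Theorems 2 and 7]. Suppose that the graph is fixed and contains a spanning tree, and that its root subgraph is structurally balanced with a negative edge. Then all opinions converge. Those of the root tend to $\pm x_*$, and $x_*\neq0$ for almost every initial condition.

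Write $|z|$ for the maximum norm on $\mathbb Z^2$ and $o$ for the origin. *Row $t$* is the set $\{z:z_2=t\}$.

**Assumption 1.** The vector $p$ has four positive entries, indexed by the unit vectors, with sum $\gamma<1$. The following random variables are independent.

- Each unordered pair of neighbors has a sign $s_{zz'}$, equal to $-1$ with probability $\varepsilon\in(0,1/2]$.
- Each ordered pair of neighbors has a variable $\xi_{zz'}$, and each site has a variable $\xi_z$. They have a common $C^1$ density $\varphi$ with compact support in $(-\infty,0]$. For some $\theta>0$, the function $\psi=\varphi'/\varphi$ satisfies $\mathbb E\exp(|\psi(\xi)|^\theta)<\infty$.

For example, $\varphi$ may be the bump function $\exp(-1/(1-u^2))$, normalized and moved to an arbitrarily short interval. Put
$$P(z,z')=p_{z'-z}\,s_{zz'}\,e^{\xi_{zz'}},\qquad b_z=(1-\gamma)e^{\xi_z},$$
and let $\omega$ denote all these weights.

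The root consists of two agents who mistrust each other, the first with limit $x_*\ne0$. A neutral agent trusts both equally, so its limit is $0$. The followers are the sites with $|z|\le L^3$, and each has an arbitrary camp $\sigma_z=\pm1$. Fix a subset $Y$ of row $L$. Follower $z$ gives

- the weight $\sigma_z\sigma_{z'}P(z,z')$ to each neighboring follower $z'$;
- the weight $\sigma_zb_z$ to the first root agent, if $z\in Y$;
- a positive weight to the neutral agent, chosen so that the absolute values of these weights sum to one.

Thus a tie between followers violates the balance exactly when its sign $s$ is $-1$.

**Definition 1.** Follower $z$ is *loyal* if its limiting opinion has the sign of $\sigma_zx_*$.

Let $G=\sum_{k\ge0}P^k$ on $\mathbb Z^2$, and put
$$G(x,*)=\sum_{y\in Y}G(x,y)b_y,\qquad Z=G(o,*).$$
The equilibrium equations of either model in (1) give
$$\lim x_o=\sigma_ox_*\big(Z+O(\gamma^{L^3})\big),\tag{2}$$
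where the error comes from walks that leave the finite grid. If no tie is wrong and the root addresses some follower, every follower is loyal. Our goal is to find the probability that $o$ is loyal when $\varepsilon>0$ and $L$ is large.

Below, $C$ and $c$ denote positive constants that depend only on $p$, $\varepsilon$ and $\varphi$. All scales are taken sufficiently large.

## IV. Influence as a distance

Put $d(x,y)=-\log|G(x,y)|$. Let $G_k$ be the sum over walks of length at most $k$. Since the rows of $|P|$ sum to at most $\gamma$,
$$d(x,y)\ge c|x-y|-C,\qquad |G(x,y)-G_k(x,y)|\le C\gamma^k.\tag{3}$$

**Definition 2.** The environment $\omega$ is *regular* on a set $B$, at scale $n$ and with error $E$, if the following hold.

- **(R1)** $d(x,y)\le d(x,z)+d(z,y)+E$ for $z\in B$, $x\in B\cup\{o\}$ and $y\in B\cup\{*\}$. If also $z\in Y$, then $d(x,*)\le d(x,z)+E$.
- **(R2)** $d(x,y)\le C_1|x-y|+E$ for $x,y\in B$ with $|x-y|\le2n^2$.
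- **(R3)** $|d(x,y)-m(y-x)|\le|x-y|^{0.8}+E$ for the same pairs.

The constant $C_1$ and the deterministic function $m$ come from the next lemma, which is proved in Appendix A.

**Lemma 1.** There are constants $C_0\ge1+1/\theta$ and $C_1$, and a function $m$ with $c|x|-C\le m(x)\le C|x|+C$, with the following property. Let $(\log n)^{C_0}\le E\le n$, and let $|B|$ be at most a fixed power of $n$. Fix arbitrarily the weights farther than $n^3$ from $B$. Then $\omega$ is regular on $B$ with probability at least $1-e^{-\log^2n}$. The same bound holds for (R1) and (R2) after any prescribed set of signs is reversed.

By (3) and (R2), there is a constant $M$ such that
$$\tfrac12\le G_k(x,y)/G(x,y)\le2\qquad\text{for }k\ge M(|x-y|+E).\tag{4}$$

A walk from $x\in S$ to $y\notin S$ leaves $S$ once more often than it enters. Hence
$$G(x,y)=\sum_{(z,z')}\big(1_S(z)-1_S(z')\big)\,G(x,z)P(z,z')G(z',y).\tag{5}$$
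This also holds for $y=*$ if $S\cap Y=\emptyset$.

**Lemma 2.** Assume (R1) and (R2) with $E\ge\log n$. Assume that the sites involved lie in $B$, that the radii and site distances involved are at most $n^2$, and that the boxes used miss $Y$ when $y=*$.

(a) Let $x\in S$ and $y\notin S$. Suppose that $S$ is a box, or that $y$ is a site and $S$ is a half-plane $\{z_2\le j\}$. Then some $z$ on the inner boundary of $S$ satisfies
$$d(x,z)+d(z,y)\le d(x,y)+CE.$$

(b) Given integer radii $r(x)\ge CE$, there is a sequence $x_0=x,x_1,\dots$, called a *descent* to $y$, such that
$$|x_{i+1}-x_i|\le r(x_i),\qquad d(x_i,x_{i+1})+d(x_{i+1},y)\le d(x_i,y)+CE.$$
Every step, except a last step to $y$, lowers $d(\cdot,y)$ by at least $c\,r(x_i)$.

(c) Let $A$ consist of one or two sites, and let $r(x)=\lfloor c'\max(\rho_0,\operatorname{dist}(x,A))\rfloor$ with $c'$ fixed. Then $O(\log\rho)$ points of the descent lie within distance $\rho$ of $A$.

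*Proof.* (a) For a half-plane, the terms of (5) farther than $C(|x-y|+E)$ from $x$ contribute at most $|G(x,y)|/2$. So in both cases some term has modulus at least $n^{-C}|G(x,y)|$. Let $z$ be the endpoint in $S$ of the corresponding edge, and apply (R1) and (R2) across that edge.

(b) Apply (a) to the box of radius $r(x_i)$ about $x_i$, unless that box contains $y$. The decrease follows from (3).

(c) By (R1) and (R2), $d(\cdot,y)$ varies by at most $C(\rho+E)$ on a box of radius $\rho$. By (b), each dyadic range of distances from $A$ therefore contains boundedly many points. $\square$

Let $p^h$ be obtained from $p$ by multiplying its entries for $(1,0)$ and $(-1,0)$ by $e^h$ and $e^{-h}$. The next lemma is proved in Appendix B.

**Lemma 3.** There is a concave function $\Lambda$ such that, uniformly for small $|h|$,
$$\min_{i\in\mathbb Z}\big(m(i,j)-hi\big)=j\Lambda(h)+O(j^{0.8}),\qquad j\ge1.$$
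Put $\lambda=\Lambda(0)>0$. Call $p$ *curved* if $\Lambda(h)\ge\lambda-vh-Ch^2$ near $0$ for some $v$. Almost every $p$ is curved. For every $p$, the vector $p^h$ is curved for almost every small $h$.

Until Theorem 1 we assume that $p$ is curved. Then, for small $|h|$,
$$m(i,j)\ge\lambda j+h(i-vj)-Cjh^2-Cj^{0.8}.\tag{6}$$
In particular, a minimizer of $m(\cdot,j)$ lies within $Cj^{0.9}$ of $vj$. We also assume that $Y$ contains $(\lfloor vL\rfloor,L)$.

Put $E_L=(\log L)^{C_0}$. We call $\omega$ *globally regular* if it is regular on $\{|z|\le L^2\}$ at scale $L$ with error $E_L$. In that case
$$\min_{y\in Y}d(o,y)\le\lambda L+CL^{0.9},\qquad \Big|d(o,*)-\min_{y\in Y}d(o,y)\Big|\le CE_L.\tag{7}$$

## V. Localization of influence

Define the *excess* of a site by
$$\Delta(z)=d(o,z)+d(z,*)-d(o,*).$$
We show that, in a typical row, the sites of small excess lie close together.

Fix $\kappa=1/500$. A triple $(n,E,T)$, with $n$ and $T$ integers, is *admissible* if
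$$(\log n)^{C_0}\le E\le T^{\kappa/10},\qquad T\le n^{1/10}.$$
Put $W=T^{0.99}$.

### A. Competing routes are rarely tied

A *short link* is a pair $(x,y)$ with $|x-y|\le n^{3/2}$. Its *value* is $G_k(x,y)$, where $k=\lceil M(|x-y|+E)\rceil$. Its *support* is the box of radius $k$ about $x$.

A *long link* is a pair with $y_2-x_2=4T$ and $m(y-x)\le4\lambda T+T^{0.96}$. Its value and its much thinner support are given by the next lemma, proved in Appendix C.

**Lemma 4.** For each long link there is a fixed finite linear combination $G^\flat(x,y)$ of weights of walks from $x$ to $y$ with the following properties. These walks lie in the support
$$\{z:\ |z-x|\le CT,\ |z_1-x_1-v(z_2-x_2)|\le CW\}.$$
If $\omega$ is regular on the box of radius $n$ about $x$, then $\frac12\le G^\flat(x,y)/G(x,y)\le2$.

*Terminal costs* are functions $\alpha$ on row $0$ and $\beta$ on row $n$, equal to $+\infty$ outside finite sets. A *chain* is a sequence of at most $\log^2n$ consecutive links from a site $z$ in row $0$ to a site $z'$ in row $n$. Its cost is
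$$\alpha(z)-\sum_{\text{links}}\log|\text{value}|+\beta(z').$$
For $D\subset\mathbb Z^2$, let $\operatorname{cost}(D)$ be the least cost of a chain whose supports lie in $D$.

Fix a row $t\in(T,n-T)$, and let $I$ be the strip $\{|z_2-t|\le T\}$. The *tubes* at $t$ are
$$\mathbb T_k=\{z\in I:|z_1-vz_2-kW|\le C_2W\},\qquad k\in\mathbb Z.$$
We choose $C_2$ so that the part in $I$ of the support of any long link lies in one tube. We split the tubes, by the residue of $k$, into boundedly many classes of disjoint tubes. Put
$$X_k=\operatorname{cost}(I^c\cup\mathbb T_k),\qquad F_k=\operatorname{cost}(\mathbb T_k^c).$$
A finite family of tubes has a *tie* if, in some class, the first index $k$ of the family that minimizes $X_k$ satisfies $|X_k-F_k|<3T^\kappa$, with both quantities finite.

**Lemma 5.** Fix terminal costs and a family of at most $n^3$ tubes at $t$. Fix all weights except the variables $\xi$ on edges inside those tubes. Then the probability of a tie is at most $T^{-\kappa}$.

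*Proof.* Consider one class. Inside $\mathbb T_k$, add $h$ to $\xi$ on upward edges and subtract $h$ on downward edges. On $I^c\cup\mathbb T_k$, this multiplies $P(z,z')$ by $e^{h(g(z')-g(z))}$, where $g(z)$ is $z_2$ truncated to $[t-T,t+T]$. These factors telescope along walks and along chains. So $X_k$ decreases by exactly $2Th$, while $F_k$ and the other $X_{k'}$ of the class are unchanged.

Let $\chi$ increase linearly from $0$ to $1$ on $[-3T^\kappa,3T^\kappa]$ and be constant elsewhere. Let $H_k=\chi(F_k-X_k)$ if $k$ is the first minimizer and $X_k<\infty$. Let $H_k=0$ otherwise. Then $\sum_kH_k\le1$, and $H_k$ is nondecreasing in $h$. At a tie with index $k$, its right derivative is $T^{1-\kappa}/3$.

Differentiating the density instead gives
$$\frac{d}{dh}\,\mathbb EH_k\Big|_{h=0}=-\mathbb E[H_kS_k],$$
where $S_k$ is a sum of at most $CTW$ independent centered terms $\pm\psi(\xi)$. By Fatou's lemma, a tie in this class has probability at most $3T^{\kappa-1}\mathbb E\max_k|S_k|$.

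The Marcinkiewicz–Zygmund inequality and Assumption 1 give $\|S_k\|_q\le Cq^{1+1/\theta}\sqrt{TW}$. Taking $q=\log n$ yields $\mathbb E\max_k|S_k|\le CE\sqrt{TW}$. Summing over the classes gives the bound $CE\,T^{\kappa-0.005}\le T^{-\kappa}$. $\square$

### B. Absence of ties implies localization

This subsection is deterministic. Let $(n,E,T)$ be admissible, and let $\omega$ be regular on a box $B$ of radius $n^2$. All terminal costs are taken to be finite only within $Cn$ of its center. Fix terminal costs $\alpha,\beta$, and put
$$U(x)=\min_z\,[\alpha(z)+d(z,x)],\qquad V(x)=\min_{z'}\,[d(x,z')+\beta(z')],$$
$$\mathrm{opt}=\min_{z,z'}\,[\alpha(z)+d(z,z')+\beta(z')],\qquad \mathrm{ex}(x)=U(x)+V(x)-\mathrm{opt}.$$
We make two assumptions:

- The finite values of $\alpha$ differ by at most $\sqrt n$, and so do those of $\beta$.
- Some minimizing pair $(\Gamma(0),\Gamma(n))$ satisfies $d(\Gamma(0),\Gamma(n))\le\lambda n+n^{0.96}$.

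Bisect $[0,n]$ repeatedly, using Lemma 2(a) to choose a site $\Gamma(j)$ in each row. Any $k$ rows are reached after $O(k\log n)$ bisections. By (R1), for $0=j_0<\dots<j_k=n$,
$$\sum_i d(\Gamma(j_{i-1}),\Gamma(j_i))\le d(\Gamma(0),\Gamma(n))+CkE^2.\tag{8}$$
Put $\ell(j)=\alpha(\Gamma(0))+d(\Gamma(0),\Gamma(j))$. From (8) and (R1), for $j<j'$,
$$d(\Gamma(j),\Gamma(j'))=\ell(j')-\ell(j)+O(E^2),\qquad U(\Gamma(j))=\ell(j)+O(E^2),\tag{9}$$
and $\mathrm{ex}(\Gamma(j))\le CE^2$.

Call row $t$ *$T$-straight* if
$$|\ell(j)-\ell(t)-\lambda(j-t)|\le T^{-0.05}(|j-t|+T)\qquad\text{for all }j\in[0,n].$$
Call it *tested* if there are terminal costs $\alpha',\beta'$ and a family of tubes at $t$ such that:

- **(T1)** $\alpha'\le\alpha+1$, $\beta'\le\beta+1$, and $\min(\alpha'+d+\beta')\ge\mathrm{opt}-E^2$.
- **(T2)** The family contains every tube within distance $T^2$ of a site $x$ of row $t$ with $\mathrm{ex}(x)\le T^\kappa$.
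- **(T3)** The family has no tie for $\alpha',\beta'$.

**Lemma 6.** Suppose that at most $\delta n$ rows are untested. Then, with at most $C(\delta+T^{-0.05})n$ exceptions, each row $t$ is $T$-straight and satisfies
$$x\in B,\quad |x_2-t|\le T,\quad \mathrm{ex}(x)\le T^\kappa\quad\Longrightarrow\quad|x-\Gamma(t)|\le CT.$$

*Proof.* **Step 1: most rows are straight.** Divide $[0,n]$ into intervals with lengths between $\sqrt T$ and $3\sqrt T$. By (3), (6), (9) and (R3), the increment of $\ell(j)-\lambda j$ over each interval is at least $-CT^{0.4}$. The increments sum to at most $n^{0.96}+C$, so their absolute values sum to at most $CnT^{-0.1}$.

Spread each absolute increment evenly over its interval, and apply the Hardy–Littlewood maximal inequality. For all but $CnT^{-0.05}$ rows $t$, the mass within any distance $\rho\ge1$ of $t$ is at most $T^{-0.05}\rho/10$. By (9), $\ell$ is nondecreasing up to $O(E^2)$, which controls the rows inside an interval. These rows $t$ are therefore straight.

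Call a row *sound* if it is straight, tested, and at distance at least $n^{0.6}$ from $0$ and $n$.

**Step 2: at a sound row, avoiding one tube is expensive.** By straightness, (9) and (R3), the pair $(\Gamma(t-2T),\Gamma(t+2T))$ is a long link. Let $\mathbb T_k$ contain the part of its support in $I$. This tube lies within $CT$ of $\Gamma(t)$, so it belongs to the family.

Extend the link along $\Gamma$ in both directions, through rows whose distances from $t$ grow by a factor $1+c'$. A link at distance $\rho\ge2T$ from row $t$ has length at most $C(c'+T^{-0.05})\rho$. For small $c'$, its support as a short link misses $I$. There are $O(\log n)$ such links. Computing costs with $\alpha',\beta'$ and using (8), we get
$$X_k\le\mathrm{opt}+CE^3.$$

By (4), Lemma 4, (R1) and (T1), every chain costs at least $\mathrm{opt}-CE^3$. For any other $k'$ in the class of $k$ we have $F_{k'}\le X_k$. If such a $k'$ were the first minimizer, there would be a tie. So $k$ is the first minimizer, and (T3) gives
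$$F_k\ge\mathrm{opt}+2T^\kappa.\tag{10}$$

**Step 3: a bound at every sound row.** We claim that, if $t$ is sound and $\mathrm{ex}(x)\le T^\kappa$, then
$$|x-\Gamma(t)|\le C\big(|U(x)-\ell(t)|+T\big).\tag{11}$$
Let $z$ and $z'$ attain $U(x)$ and $V(x)$. Take descents from $z$ to $x$ and from $x$ to $z'$ as in Lemma 2(c). Use $A=\{\Gamma(t)\}$, a small $c'$, and $\rho_0$ equal to a large multiple of $T$.

If both descents stay farther than $\rho_0$ from $\Gamma(t)$, they form a chain of $O(\log n)$ short links whose supports miss $\mathbb T_k$. Its cost is at most $\mathrm{opt}+T^\kappa+CE^3$, contradicting (10). So one descent contains a site $q$ within $\rho_0$ of $\Gamma(t)$.

If $q$ is on the first descent, then $d(q,x)\le U(x)-U(q)+CE^2$. If it is on the second, then
$$d(x,q)\le V(x)-V(q)+CE^2\le U(q)-U(x)+2T^\kappa,$$
since $U(q)+V(q)\ge\mathrm{opt}-E$. Moreover $|U(q)-\ell(t)|\le CT$ by (R1), (R2) and (9). Now (3) gives (11).

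**Step 4: conclusion.** Fix a small $\delta_0>0$ and use the maximal inequality again. Apart from $C(\delta+T^{-0.05})n$ exceptions, a row $t$ is sound and has at most $\delta_0\rho$ unsound rows within every distance $\rho$. Take such a $t$ and a site $x$ as in the statement. Put $D=U(x)-\ell(t)$, and suppose that $|D|$ exceeds a large multiple of $T$.

The assumption on $\alpha$ and $\beta$ gives
$$\ell(0)-2\sqrt n\le U(x)\le\ell(n)+2\sqrt n.$$
By straightness, the rows between $t+(1-3\delta_0)D/\lambda$ and $t+(1-\delta_0)D/\lambda$ therefore lie in $[0,n]$. One of them, say $j$, is sound, and $|U(x)-\ell(j)|\le4\delta_0|D|$. Applying (11) at $j$ gives
$$\frac{|D|}{2\lambda}-T\le|x-\Gamma(j)|\le C(4\delta_0|D|+T).$$
This is impossible for small $\delta_0$. Hence $|D|\le CT$, and (11) at $t$ finishes the proof. $\square$

### C. Localization at polylogarithmic scales

Take $n=L$. Let $\alpha=0$ at $o$, and let $\beta=0$ on the sites of $Y$ within $CL$ of $o$. By (7), Section V-B applies when $\omega$ is globally regular. From now on, $\Gamma$ and $\ell$ refer to this choice. They do not depend on $T$.

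Call row $t$ *$T$-sharp* if $\omega$ is globally regular, $t$ is $T$-straight, and every site $z$ with $|z_2-t|\le T$ and $\Delta(z)\le T^\kappa/2$ lies within $CT$ of $\Gamma(t)$. A *random row* is uniform on $[\sqrt L,L-\sqrt L]$ and independent of everything else.

**Proposition 1.** If $(L,E_L,T)$ is admissible, a random row is $T$-sharp with probability at least $1-CT^{-\kappa}$.

*Proof.* Test each row with $\alpha'=\alpha$, $\beta'=\beta$, and all tubes that meet $\{|z|\le L^2\}$. By Lemma 5, the expected fraction of untested rows is at most $CT^{-\kappa}$. By (3) and (7), $\Delta(z)\le T^\kappa/2$ implies $\mathrm{ex}(z)\le\Delta(z)+CE_L\le T^\kappa$. Apply Lemmas 1 and 6. $\square$

Reversing $K$ signs has an exponential cost in $K$, and only $L$ rows are available. We therefore need a width much smaller than $\log L$. Fix the scales
$$S=\lceil E_L^{10/\kappa}\rceil,\qquad w=S^{2/\kappa},\qquad H=w^3,\qquad n_1=w^{3/\kappa},$$
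$$E_1=(\log n_1)^{C_0},\qquad T_1=\lfloor(\log L)^{1/3}\rfloor,\qquad K=\lfloor(\log L)^{1/2}\rfloor.$$
The first four are of the order of powers of $\log L$, while $E_1$ is of the order of a power of $\log\log L$.

A *segment* at row $t$ consists of $K$ consecutive ties between rows $t$ and $t+1$. Let $\omega^J$ denote $\omega$ with the signs on the segment $J$ reversed.

**Lemma 7.** (a) Let $(L,E_L,R)$ be admissible. Let $t,t'\in[\sqrt L,L-\sqrt L]$ be equal or at least $\sqrt L$ apart. Suppose that $\omega$ and $\tilde\omega$ differ only inside the strips of rows within $R$ of $t$ or $t'$. Suppose also that $t$ and $t'$ are $R$-sharp for both environments. Then the path $\tilde\Gamma$ of $\tilde\omega$ satisfies $\Delta(\tilde\Gamma(j))\le CR$ for every $j$, where $\Delta$ is computed in $\omega$.

(b) Let $t,t'$ be independent random rows, and let $B_1$ be the union of the boxes of radius $n_1^2$ about $\Gamma(t)$ and $\Gamma(t')$. With probability at least $1-Cw^{-3}$:

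- both rows are $n_1$-sharp;
- $\omega$ is regular on $B_1$ at scale $n_1$ with error $E_1$;
- (R1) and (R2) remain true there after reversing any one or two segments in $B_1$.

*Proof.* (a) Follow $\tilde\Gamma$ by the short links of Step 2 above, measuring distances from the nearer of $t,t'$ and marking row $j$ as well. Their supports miss the strips, so their values agree in the two environments. By (R2), crossing from row $t-2R$ to row $t+2R$ costs at most $CR$ in $\omega$, and likewise at $t'$. By (4), (7), (8) and (R1),
$$d(o,\tilde\Gamma(j))+d(\tilde\Gamma(j),*)\le\tilde d(o,*)+CR.$$
Exchanging the environments and using (R1) gives $\tilde d(o,*)\le d(o,*)+CR$.

(b) Obtain $\tilde\omega$ by independently resampling both strips, with $R=n_1^4$. Apply (a), together with Proposition 1 at the scales $n_1$, $R$ and $R^{2/\kappa}$. Outside an event of probability $Cw^{-3}$, the rows are $n_1$-sharp, and $\Gamma(t),\Gamma(t')$ lie within $CR^{2/\kappa}$ of $\tilde\Gamma(t),\tilde\Gamma(t')$.

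Then $B_1$ lies in a set of $n_1^C$ sites that is determined by $\tilde\omega$ and is within $n_1^2$ rows of $t$ or $t'$. Given $\tilde\omega$, the weights of $\omega$ in the strips have their original law. Apply Lemma 1 conditionally to this set, with a union bound over the segments. $\square$

### D. Localization below the logarithmic scale

**Proposition 2.** For a random row $t$, with probability at least $1-CT_1^{-\kappa}$, all sites of row $t$ with $\Delta\le T_1^\kappa/2$ lie in an interval of length $CT_1$.

*Proof.* Choose a random row $r$. We apply Lemma 6 between rows $r$ and $r+H$, with the admissible triple $(H,E_1,T_1)$. By Proposition 1 and Lemma 7(b), the following hold outside an event of probability $Cw^{-\kappa}$:

- rows $r$ and $r+H$ are $w$-sharp;
- row $r$ is $H$-straight;
- the box of radius $H^2$ about $\Gamma(r)$ is regular with error $E_1$.

**The terminal costs.** Let $\alpha=d(o,\cdot)$ on the sites of row $r$ within $C_3w$ of $\Gamma(r)$. Let $\beta=d(\cdot,*)$ on the sites of row $r+H$ within $C_3w$ of $\Gamma(r+H)$. Here $C_3$ exceeds the constant in the definition of sharpness.

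Each of $\alpha,\beta$ varies by at most $Cw\le\sqrt H$. By straightness, (R1) and (R2), every pair of these sites has $d\le\lambda H+H^{0.96}$. So the assumptions of Section V-B hold.

Let $x$ lie in the box and above row $r$, with $\Delta(x)\le T_1^\kappa$. Expand $G(o,x)$ by (5) at row $r$, and multiply by $G(x,*)$. By global regularity and $w$-sharpness, the terms outside the support of $\alpha$ total at most $e^{-w^\kappa/3}|Z|$, which is negligible. Only $Cw$ terms remain, so local regularity gives
$$U(x)\le d(o,x)+CE_1.$$
Likewise $V(x)\le d(x,*)+CE_1$ for such sites below row $r+H$. Expanding $Z$ itself at row $r$ produces a site in the support of $\alpha$ with excess at most $CE_1$. Together with (R1), these facts give
$$|\mathrm{opt}-d(o,*)|\le CE_1.\tag{12}$$
They also show, for sites of the box between the two rows, that $\Delta\le T_1^\kappa/2$ implies $\mathrm{ex}\le T_1^\kappa$, which in turn implies $\Delta\le2T_1^\kappa$.

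**Testing a row.** Fix $t\in[r+w^2,r+H-w^2]$. Obtain $\tilde\omega$ by resampling the rows within $S$ of $t$. Outside an event of average probability $CS^{-\kappa}$, row $t$ is $w$-sharp and Lemma 7(a) applies. Since $CS\le w^\kappa/2$, we then have
$$|\tilde\Gamma(j)-\Gamma(j)|\le Cw\qquad\text{for }j=r,\ t,\ r+H.$$

Take a large constant $C_4$. Let $Q$ be the set of sites within $T_1$ rows of $t$ and within $C_4w$ of $\tilde\Gamma(t)$. Use the tubes contained in $Q$. They satisfy (T2) because $t$ is $w$-sharp.

Let $G^\circ$ and $d^\circ$ be computed from $\omega$ with the edges inside $Q$ deleted. Put $\alpha'=d^\circ(o,\cdot)$ on the sites of row $r$ within $C_4w$ of $\tilde\Gamma(r)$. Define $\beta'=d^\circ(\cdot,*)$ similarly about $\tilde\Gamma(r+H)$.

For $z$ in the support of $\alpha'$, the resolvent identity gives
$$|G^\circ(o,z)-G(o,z)|\le C\sum_{q\in Q}|G(o,q)|.$$
By (3), (9), (R1) and (R2),
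$$d(o,q)-d(o,z)\ge\ell(t)-\ell(r)-Cw\ge cw^2.$$
Hence $|\alpha'(z)-d(o,z)|\le1$. The same argument gives $|\beta'(z')-d(z',*)|\le1$ on the support of $\beta'$. Now (T1) follows from (R1) and (12).

Condition on $\tilde\omega$ and on the weights of $\omega$ outside $Q$. This fixes $Q$, $\alpha'$ and $\beta'$, while the weights inside $Q$ keep their original law. By Lemma 5, a tie has probability at most $T_1^{-\kappa}$.

The expected fraction of untested rows is therefore at most $CT_1^{-\kappa}$, and Lemma 6 applies. Sites outside the box are excluded by the $w$-sharpness of $t$. Finally, a uniform row of $[r,r+H]$ differs from a random row by $O(H/L)$ in total variation. $\square$

**Remark 1.** For positive weights on directed paths, concentration in one small region is the subject of the favorite region conjecture. See [17] for its proof in an integrable model. Propositions 1 and 2 give a growing width, but they use neither positivity nor integrability.

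## VI. The side of a distant follower

Reversing a segment changes $K$ ties. Its effect on $d$ is much smaller than $K$, because away from the ends of the segment it only changes the signs of link values. A superscript $J$ refers to the environment $\omega^J$.

**Lemma 8.** Let $J$ be a segment at a row in $[\sqrt L,L-\sqrt L]$, and let $(n,E)$ be $(L,E_L)$ or $(n_1,E_1)$. Suppose that $\omega$ and $\omega^J$ satisfy (R1) and (R2) on a set $B$ that contains all sites within $C(K+E)$ of $J$. Then
$$|d^J(x,y)-d(x,y)|\le CE^2\qquad\text{for }x\in B\cup\{o\},\ y\in B\cup\{*\}.$$

*Proof.* The resolvent identity gives
$$G^J(x,y)-G(x,y)=-2\sum_{(z,z')}G(x,z)P(z,z')G^J(z',y),\tag{13}$$
where the sum runs over both directions of the ties in $J$.

Let $f$ be an endpoint of one of these ties. In $\omega^J$, take a descent from $f$ to $y$ as in Lemma 2(c). Let $A$ consist of the two ends of $J$, and let $\rho_0$ be a large multiple of $E$. Stop at $y$, or at the first site $q$ whose distance from $f$ exceeds $\rho=C'(K+E)$, where $C'$ is large. There are $O(\log\rho)=O(E)$ steps.

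A step that starts within $\rho_0$ of $A$ costs $O(E)$ in both environments. For any other step, the support is a box that avoids the ends of $J$. In that box, $J$ contains either all or none of the ties between the two rows. The value of the link therefore changes at most in sign.

If the descent stops at $q$, then $|G^J(q,y)|\ge e^{c\rho}|G^J(f,y)|$. On the other hand, (13), (R1) and (R2) give
$$|G^J(q,y)-G(q,y)|\le e^{C(K+E)}|G^J(f,y)|.$$
So $|d(q,y)-d^J(q,y)|\le1$ for large $C'$.

In either case, joining the steps by (R1) in $\omega$ gives $d(f,y)\le d^J(f,y)+CE^2$. Substituting this in (13) and using (R1) yields $|G^J(x,y)|\le e^{CE^2}|G(x,y)|$. Exchanging the environments gives the reverse inequality. $\square$

We can now prove the main result.

**Theorem 1.** Consider the network of Section III under Assumption 1, with either dynamics in (1) and with $x_*\ne0$. Fix $\varepsilon\in(0,1/2]$ and $\varphi$.

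(i) For Lebesgue-almost every $p$, if $Y$ is all of row $L$, then
$$\Big|\,\mathbb P(o\text{ is loyal})-\tfrac12\Big|\le C(\log L)^{-c}.\tag{14}$$

(ii) For every $p$ there is a real number $v$ such that (14) holds when $Y$ is the single site $(\lfloor vL\rfloor,L)$.

*Proof.* It suffices to prove (14) when $p$ is curved and $Y$ contains $(\lfloor vL\rfloor,L)$. By Lemma 3 this gives (i). Replacing $p$ by $p^h$ multiplies $G(o,y)$ by $e^{hy_1}>0$, so it also gives (ii). By (2) and (7), it is enough to bound $|\mathbb Ef|$, where $f=\operatorname{sgn}Z$. Put $\eta=(\log L)^{-\kappa/3}$.

For each row $t$, partition the ties to row $t+1$ into segments, with an offset to be chosen below. Keep the segments within $L^{3/2}$ of $o$. Let $\mathcal D(J)$ be the event that the sites $z$ of row $t$ satisfy
$$\Delta(z)\ge T_1^\kappa/4\ \text{ if $z$ is not on $J$},\qquad \Delta(z)\ge w^\kappa/4\ \text{ if }\operatorname{dist}(z,J)>C_5w,$$
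where $C_5$ is a large constant.

Let $\rho_J\le\varepsilon^{-K}$ be the density of the law of $\omega^J$ with respect to that of $\omega$. Define
$$A_t=\sum_J\rho_J\,1_{\mathcal D(J)},$$
and let $\bar A$ be the average of $A_t$ over $t\in[\sqrt L,L-\sqrt L]$. We show that $\bar A$ is close to $1$, and that weighting by $\bar A$ reverses the mean of $f$.

Let $\Omega$ be the event that $\omega$ is globally regular, and that (R1) and (R2) persist after reversing any one or two of our segments. By Lemma 1, its complement has probability smaller than any power of $L$. Let $z_t$ minimize $\Delta$ on row $t$.

- On $\Omega$, (5) gives $\Delta(z_t)\le CE_L$.
- On the event of Lemma 7(b), $z_t$ lies within $Cn_1$ of $\Gamma(t)$. Only $Cn_1$ terms of (5) then matter, so $\Delta(z_t)\le CE_1$.

**Step 1: one segment reverses the opinion.** Let $t$ be a random row, and let $J$ be the segment containing $z_t$. An interval of length $CT_1$ lies in one segment for all but a fraction $CT_1/K$ of the offsets. By Propositions 1 and 2, we can therefore fix the offsets so that the following hold with probability at least $1-C\eta$:

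- $\Omega$ and the event of Lemma 7(b) occur;
- $\omega$ satisfies the inequalities of $\mathcal D(J)$ with both thresholds doubled.

By Lemma 8, reversing $J$ changes $\Delta$ by at most $CE_1^2$ on $B_1$, and by at most $CE_L^2$ on the rest of $\{|z|\le L^2\}$. More distant sites have excess at least $cL^2$ by (3). Hence $\omega^J\in\mathcal D(J)$.

Let $G'$ be computed after reversing instead all ties between rows $t$ and $t+1$ that are *outside* $J$. A walk from $o$ to $Y$ crosses between these rows an odd number of times. Therefore $G'(o,*)=-Z^J$, and similarly $|G'(z,*)|=|G^J(z,*)|$ for every $z$. The analogue of (13) for $G'$, together with Lemma 8, gives
$$|Z^J+Z|\le|Z|\Big(Cw\,e^{-T_1^\kappa/2+CE_1^2}+CL^2e^{-w^\kappa/2+CE_L^2}\Big)+e^{-cL^2}<|Z|.$$
So $f(\omega^J)=-f(\omega)$.

Since $\mathbb EA_t$ is the expected number of segments $J$ with $\omega^J\in\mathcal D(J)$, we also obtain
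$$\mathbb E\bar A\ge1-C\eta.\tag{15}$$

**Step 2: the second moment.** For $t\ne t'$, the change of measure gives $\mathbb E[A_tA_{t'}]=\mathbb EN_{t,t'}$. Here $N_{t,t'}$ counts the pairs $(J,J')$ for which
$$(\omega^J)^{J'}\in\mathcal D(J)\cap\mathcal D(J').$$

On $\Omega$, two applications of Lemma 8 show that $z_t$ and $z_{t'}$ have excess at most $CE_L^2<w^\kappa/4$ after both reversals. So a counted pair has $J$ within $C_5w$ of $z_t$ and $J'$ within $C_5w$ of $z_{t'}$. Thus $N_{t,t'}\le Cw^2$.

Suppose that the event of Lemma 7(b) also occurs. Then these segments lie well inside $B_1$, and Lemma 8 improves the bound on the excesses to $CE_1^2<T_1^\kappa/4$. So $J$ contains $z_t$ and $J'$ contains $z_{t'}$, and $N_{t,t'}\le1$.

We always have $N_{t,t'}\le L^4$. The off-diagonal terms therefore contribute at most $1+Cw^2w^{-3}$ to $\mathbb E\bar A^2$.

On $\Omega$ we also have $A_t\le Cw\,\varepsilon^{-K}=L^{o(1)}$, and $A_t\le L^2$ always. So the diagonal contributes $L^{-1+o(1)}$. Hence $\mathbb E\bar A^2\le1+C\eta$. With (15), this gives
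$$\mathbb E\bar A\le1+C\eta,\qquad\mathbb E|\bar A-1|\le C\sqrt\eta.\tag{16}$$

**Step 3: conclusion.** For a random row,
$$\mathbb E[\bar Af]=\mathbb E\sum_J1\{\omega^J\in\mathcal D(J)\}\,f(\omega^J).$$
With probability at least $1-C\eta$, the segment of Step 1 contributes $-f(\omega)$. By (16), the expected number of all other nonzero terms is at most $C\eta$. Thus
$$\mathbb E[\bar Af]=-\mathbb Ef+O(\eta).$$
By (16) again, $\mathbb E[\bar Af]=\mathbb Ef+O(\sqrt\eta)$. Therefore $|\mathbb Ef|\le C\sqrt\eta$. $\square$

**Remark 2.** The containment theorem of [1] holds for every realization of this network. Theorem 1 shows that it cannot be refined to place distant followers with their camps. Their limiting probability of loyalty is $1$ at $\varepsilon=0$ and $1/2$ for every $\varepsilon\in(0,1/2]$.

**Remark 3.** Part (ii) includes equal attention to the four neighbors, but it does not identify the direction. The restrictions in (i) and (ii) are used only to ensure the curvature condition of Lemma 3.

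## VII. Conclusion

We have examined whether followers keep to their camps when structural balance holds only approximately. On a planar grid with mutual influence, a neutral agent and independent smooth strengths, any positive density of inconsistent ties makes the side of a distant follower a fair coin, in the two settings of Theorem 1. The many routes to the root give no protection, because the influence that reaches the follower crosses most rows in one short segment.

The proof uses the independence of the two strengths of a tie in Lemma 5, and their density in Lemmas 1 and 5. It does not cover symmetric or constant strengths, networks without the neutral agent, or grids of higher dimension.

## Appendix A

*Proof of Lemma 1.* **(R1).** Fix all weights except $a=P(z,z')$. The rank-one resolvent formula gives
$$G(x,y)=A+\frac{A'a}{1-Ra},\qquad G(x,z)G(z',y)=\frac{A'}{(1-Ra)^2},$$
where $A,A',R$ do not depend on $a$, and $|R|\le C$. Since $(1-Ra)^{-1}=1+aG(z',z)$, we have $c\le|1-Ra|\le C$ for $|a|\le p_{z'-z}$. So $G(x,y)$ is monotone in $a$, with derivative comparable to $A'$. Given its sign, $a$ has a bounded density. Hence
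$$\mathbb P\big(|G(x,y)|<\delta\,|G(x,z)G(z',y)|\big)\le C\delta.$$
For $z\in Y$, varying $b_z$ similarly gives $\mathbb P(|G(x,*)|<\delta|G(x,z)|)\le C\delta$. Now expand $G(z,y)$ according to its first step. Each inequality of (R1) fails with probability at most $Ce^{-E}$.

**(R2).** Join $x$ to $y$ by a self-avoiding path $x_0,\dots,x_k$ with $k\le2|x-y|$. Let $\hat P(i,j)$ be the total weight of the nonempty walks from $x_i$ to $x_j$ that have no intermediate site on this path. The restriction of $G$ to the path is $(I-\hat P)^{-1}$, and $|\det(I-\hat P)|\le2^{k+1}$.

The weight $a_i=P(x_{i-1},x_i)$ occurs only as a summand of $\hat P(i-1,i)$. By Cramer's rule, $|G(x,y)|\ge2^{-k-1}|Q|$, where $Q$ is affine in each $a_i$ and the coefficient of $a_1\cdots a_k$ is $\pm1$.

We have $\mathbb E|A+A'a_i|^{-1/2}\le C|A'|^{-1/2}$. Integrating one variable at a time gives $\mathbb E|Q|^{-1/2}\le C^k$. For a suitable $C_1$, each inequality of (R2) therefore fails with probability at most $Ce^{-E/2}$.

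Both arguments hold conditionally on all signs and on all distant weights.

**(R3).** We use Talagrand's inequality [16] in the following form. Let $F$ be a function of independent variables. Suppose that for each $\omega$ there are num$u_i\ge0$ with $\sum u_i^2\le\sigma^2$ such that
$$F(\omega')\le F(\omega)+\sum_iu_i1\{\omega_i\ne\omega'_i\}\qquad\text{for all }\omega'.$$
Then $F$ deviates from its median by more than $s$ with probability at most $4e^{-s^2/(4\sigma^2)}$.

Let $r=|x|$ be large, and put $b=\lfloor\sqrt r\rfloor$. Consider sequences from $o$ to $x$ that have at most $Cr/b$ steps, each of length at most $b$, and at most $C$ points in any box of radius $b$. Give a step the cost $-\log|G_{\lceil2Mb\rceil}|$, truncated to $[0,2C_1b]$. Let $F$ be the least total cost, and let $m(x)$ be its median. For small $x$, put $m(x)=0$.

With probability at least $1-e^{-r^c}$, (R1) and (R2) hold on $\{|z|\le r^2\}$ with error $r^{0.1}$. A descent with radius $b$ is then one of the sequences just described, by the proof of Lemma 2. Together with (R1) and (4), this gives $|F-d(o,x)|\le Cr^{0.6}$.

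Group the weights by boxes of side $b$. The cost of an optimal sequence depends on $O(r/b)$ groups, and each group affects it by $O(b)$. So Talagrand's inequality applies with $\sigma^2=Crb$, and
$$\mathbb P\big(|d(o,x)-m(x)|>r^{0.8}\big)\le e^{-r^c}.$$
The stated bounds on $m$ follow from (3) and (R2).

Use this estimate when $r\ge\sqrt E$, and use (R2) with error $E/2$ otherwise. Each inequality of (R3), even with $E-2$ in place of $E$, then fails with probability at most $e^{-E^c}$. On (R2), formula (4) determines $d(x,y)$ up to $\log2$ from the weights within $n^3$ of $B$. So a bound of the same form holds when the other weights are fixed. For large $C_0$, a union bound finishes the proof. $\square$

## Appendix B

*Proof of Lemma 3.* Put $f_j(h)=\min_i(m(i,j)-hi)$. For small $|h|$, the minimizers satisfy $|i|\le Cj$. Choose any environment that is regular at scale $j+j'$ about $o$. By (R3), (R1) and Lemma 2(a),
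$$|f_{j+j'}-f_j-f_{j'}|\le C(j+j')^{0.8}.$$
Thus $\lim_k2^{-k}f_{2^kj}$ exists, differs from $f_j$ by $O(j^{0.8})$, and is additive in $j$. It therefore equals $j\Lambda(h)$ for some $\Lambda(h)$. Concavity passes to the limit, and $\lambda>0$ by the lower bound on $m$.

By (3) and (R3), $\Lambda_p(h)$ is the limit in probability of $j^{-1}\min_i(d(o,(i,j))-hi)$. Replacing $p$ by $p^h$ subtracts $hi$ from $d(o,(i,j))$. Hence
$$\Lambda_{p^h}(h')=\Lambda_p(h+h')$$
for small $h,h'$. A concave function has a second-order expansion almost everywhere, so $p^h$ is curved for almost every small $h$. Fubini's theorem along the curves $h\mapsto p^h$ shows that almost every $p$ is curved. $\square$

## Appendix C

*Proof of Lemma 4.* Divide the rows between $x$ and $y$ into $k\le CT^{0.01}$ intervals, with lengths between $W$ and $3W$. Apply (5) successively at the dividing rows. This writes $G(x,y)$ as an absolutely convergent signed sum over the choice of one vertical edge at each division. Each term is a product of the chosen edge weights and $k$ entries of $G$.

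To define $G^\flat$, keep the terms whose edges are all within horizontal distance $W$ of the line $z_1-x_1=v(z_2-x_2)$. In these terms, replace each $G$ by $G_{\lceil M'W\rceil}$, where $M'$ is a large constant. The resulting walks have the stated support.

By (R3), $|G(x,y)|\ge\exp(-4\lambda T-2T^{0.96})$. It therefore suffices to bound each of the following three errors by $\exp(-4\lambda T-cT^{0.98})$.

1. *Terms with an edge farther than a large multiple of $T$ from $x$.* Their total satisfies the bound by (3).

2. *The other discarded terms.* There are at most $(CT)^k\le e^{T^{0.02}}$ of them, and each has an edge that deviates from the line by more than $W$. Apply (R3) and (6) to the factors before this edge with $h=\pm c'T^{-0.01}$, choosing the sign of the deviation. Use $h=0$ for the later factors. For small $c'$, the values of $d$ sum to at least
$$4\lambda T+c'T^{0.98}-Cc'^2T^{0.98}-CT^{0.81}\ge4\lambda T+cT^{0.98}.$$

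3. *Truncation of the retained terms.* By (R3) and (6), a factor that spans $j$ rows has modulus at most $\exp(-\lambda j+CT^{0.8})$. For large $M'$, (3) makes its truncation error at most $e^{-W}$ times this bound. The total error is at most $\exp(-4\lambda T+CT^{0.81}-W)$. $\square$
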